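# Nonparametric extrapolation of elliptic densities across dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elliptic distribution with the consistency property (Kano, 1994) is a scale mixture of normals, so its law in dimension $p$ identifies its generator in every other dimension $d$. We ask how large $d$ may be when that generator must be learnt from $n$ observations in dimension $p$. The centre is known, the correlation matrix is unknown with eigenvalues bounded away from zero, and the mixing variable has bounded moments of some positive and some negative order. For $p\le n^{1/4}$ and $d\ge p$, the standardised $d$-dimensional density can be estimated uniformly consistently in $L_1$ if and only if $d=o(p\log n+\log^2n)$. When $\log p=o(\log n)$, we find the exact limit of the minimax risk throughout the critical window. This limit is strictly larger for estimators that must be densities than for unrestricted ones. For the latter, with $p$ fixed, it is the probability that Brownian motion on $[0,1]$ stays within $\pi^2\sqrt{d/8}/\log n$ of the origin. When $p$ and $d$ are both fixed, the minimax rate is $\{(\log n)^{d-p+1}/n\}^{1/2}$ for $d\ge p$, $(\log\log n/n)^{1/2}$ for $d=p-1$, and $n^{-1/2}$ for $d\le p-2$.

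## 1 Introduction

Elliptical symmetry reduces multivariate density estimation to the estimation of a matrix and a function of one variable. Stute and Werner (1991) and Liebscher (2005) use this reduction to construct kernel estimators with univariate rates. Battey and Linton (2013) add the consistency property of Kano (1994), under which the density is a scale mixture of normal densities. They fit a finite mixture, and state a rate of convergence whose exponent involves the tail of the mixing law but not the dimension.

The mixing law is the same in every dimension. A mixture fitted to $p$ coordinates can therefore be evaluated, with the same weights and scales, in any dimension $d$. This is what happens when a generator fitted to a few assets is used for a large portfolio, or when one fitted to short clusters is used for long ones. At the population level the step is justified, and consistent families of generators are well understood (Eaton, 1981; Liebscher, 2023). We know of no study of how far it can be justified from a finite sample.

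This paper answers that question in the minimax sense, under the conditions of section 2. From $n$ observations of a single coordinate one can learn the joint law of $o(\log^2n)$ coordinates, and no more. From $p\le n^{1/4}$ coordinates the range is $o(p\log n+\log^2n)$. For $\log p=o(\log n)$ we compute the limiting risk at the boundary, including its constant, and we also compute the price of requiring a valid density. In fixed dimensions $d\ge p$, each unobserved coordinate multiplies the minimax rate by $\sqrt{\log n}$.

Earlier work on scale mixtures concerns either the observed density or the mixing law. For $p=d=1$, Han et al. (2026) bound the squared Hellinger error of maximum likelihood by $n^{-1}$ times a sixth power of a logarithm, up to an iterated logarithm. Recovery of the mixing law is a supersmooth deconvolution problem, for which logarithmic rates are typical (Fan, 1991). Polynomial rates between these extremes are known for Gaussian location mixtures (Kim and Sen, 2026; Do and Dao, 2026). Section 4.2 compares our results with these and other works.

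The argument rests on a match between two constructions. The estimator uses a best $L_1$ approximation to the density of $\log\chi^2_d$ by bandlimited functions. The lower bound uses Student $t$ distributions whose mixing variable is confined to a geometric progression. Both lead to the same number, the distance from uniformity of $\log\chi_d^2$ reduced modulo a suitable period.

## 2 The model and its properties

Let $N_d$ be a standard normal vector in $\mathbb R^d$, and let $Q>0$ be independent of it, with law $G$. We observe independent copies $Y_1,\dots,Y_n$ of
$$Y=Q^{-1/2}\,\Omega^{1/2}N_p .$$
By Theorem 1 of Kano (1994), this is the form of a centred elliptic vector with the consistency property. Both $\Omega$ and $G$ are unknown. Fix $\lambda\in(0,1]$, $\alpha>0$ and $A>2$.

**Condition 1.** *$\Omega$ has unit diagonal and smallest eigenvalue at least $\lambda$.*

**Condition 2.** *$\mathbb E(Q^{\alpha}+Q^{-\alpha})\le A$.*

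**Remark.** Condition 2 is a two-sided counterpart of the tail condition of Battey and Linton (2013). Every Student $t$ and every elliptic stable law satisfies it for some $\alpha$ and $A$. The mixing law need not have a density.

The target is the density of $Q^{-1/2}N_d$,
$$f_{d,G}(y)=\int_0^\infty\Big(\frac q{2\pi}\Big)^{d/2}e^{-q|y|^2/2}\,G(dq),\qquad y\in\mathbb R^d .$$
Since $L_1$ distance is affine invariant, any given $d\times d$ scatter matrix could replace the identity. Define
$$R_n(p,d)=\inf_{\hat f}\ \sup_{\Omega,G}\ \mathbb E\|\hat f-f_{d,G}\|_1 ,$$
where the supremum is taken under Conditions 1 and 2, and $\hat f$ ranges over estimators that are probability densities. Let $R_n^\circ(p,d)$ be the same quantity when $\hat f$ may be any integrable real function.

Write $\mathcal Fv(\eta)=\int e^{i\eta t}v(t)\,dt$. Let $k_d$ be the density of $S_d=\log(\chi_d^2/d)$, and put
$$\varphi_d(\xi)=\mathcal Fk_d(\xi)=\Big(\frac d2\Big)^{-i\xi}\,\frac{\Gamma(d/2+i\xi)}{\Gamma(d/2)},\qquad m_d=|\varphi_d|,\qquad \Lambda_d=-\log m_d .$$
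If $\mu$ is the law of $-\log Q$, then $\log(|Q^{-1/2}N_d|^2/d)$ has density $h_d=k_d*\mu$, and
$$f_{d,G}(y)=\frac{\Gamma(d/2)}{\pi^{d/2}|y|^d}\,h_d\{\log(|y|^2/d)\}.\tag{2.1}$$
The map $h_d\mapsto f_{d,G}$ in (2.1) is an $L_1$ isometry.

For $\xi>0$, let $\kappa=\kappa_{d,\xi}$ be the density of the fractional part of $\xi S_d/2\pi$, extended periodically. Our bounds are expressed through
$$\Psi_d(\xi)=\int_0^1|\kappa(u)-1|\,du,\qquad \Psi_d^\circ(\xi)=\min_{c\in\mathbb R}\int_0^1|\kappa(u)-c|\,du .\tag{2.2}$$
Unless stated otherwise, constants denoted by $C$ depend only on $(\alpha,A,\lambda)$.

## 3 Estimation via bandlimited filters

Fix a frequency $\xi\ge1$ and a real number $c$. We first construct an approximation to $k_d$ that uses no frequency above $\xi$.

Take an integer $M\ge2$ with $\xi^2/M^2\le m_d(\xi)/n$. Put $L=2\pi M/\xi$ and $k^L(t)=\sum_{j\in\mathbb Z}k_d(t+jL)$. Let $P$ minimise $\int_0^L|k^L-P|$ over real trigonometric polynomials of period $L$ and degree at most $M-1$, subject to $\int_0^LP=c$. The filter is
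$$K=P\,w_L,\qquad w_L(t)=\Big\{\frac{\sin(\pi t/L)}{\pi t/L}\Big\}^2 .\tag{3.1}$$
It solves a finite-dimensional convex problem that does not involve the data.

### 3.1 Two-stage estimation

Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. The first stage estimates $\Omega$ from the sign correlations
$$\widetilde\Omega_{kl}=\sin\Big\{\frac{\pi}{2n_1}\sum_{i\le n_1}\operatorname{sgn}(Y_{ik}Y_{il})\Big\}.$$
We obtain $\widehat\Omega$ by raising to $\lambda$ every eigenvalue of $\widetilde\Omega$ below $\lambda$.

The second stage uses $T_i=\log(Y_i^T\widehat\Omega^{-1}Y_i/p)$ for $i>n_1$. Let $\zeta$ equal one on $[-\xi,\xi]$, vanish outside $[-\xi-1,\xi+1]$, and be linear in between. Define the real integrable function $W$ by $\mathcal FW=\zeta/\varphi_p$, and set
$$\tilde\mu(t)=\frac1{n_2}\sum_{i>n_1}W(t-T_i),\qquad \tilde h=K*\tilde\mu .\tag{3.2}$$

Two estimators result.

- For $\hat f^\circ$, take $c$ to be the minimiser in (2.2) and substitute $\tilde h$ in (2.1).
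- For $\hat f$, take $c=1$, so that $\int\tilde h=1$, and substitute $\tilde h_+/\int\tilde h_+$ in (2.1). This is always a density.

## 4 Asymptotic properties and practicalities

The first result holds at every sample size.

**Theorem 1.** *Let Conditions 1 and 2 hold. There are constants $C$ and $\nu$, depending only on $(\alpha,A,\lambda)$, such that for all $n\ge2$, $d\ge p\ge1$ and $\xi\ge1$,*
$$1-C\xi^{\nu}\sqrt n\,m_p(\xi)\ \le\ \frac{R_n(p,d)}{\Psi_d(\xi)}\ \le\ 1+\frac{Cp\,\xi}{\sqrt n\,m_p(\xi)} .\tag{4.1}$$
*The same bounds hold for $R_n^\circ(p,d)/\Psi_d^\circ(\xi)$. The upper bounds are achieved by $\hat f$ and $\hat f^\circ$ respectively.*

The two sides of (4.1) become informative just above and just below the frequency $\xi_n$ defined by
$$n\,m_p(\xi_n)^2=1 .$$
We show below that $\xi_n^2\asymp p\log n+\log^2n$, and that $\xi_n=\pi^{-1}\log n+O(\log\log n)$ for fixed $p$.

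For $0<\tau<\infty$, let $\vartheta_\tau(u)=1+2\sum_{j\ge1}e^{-j^2\tau}\cos2\pi ju$, and define
$$H(\tau)=\int_0^1|\vartheta_\tau(u)-1|\,du,\qquad H^\circ(\tau)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\,e^{-(2j+1)^2\tau}.$$
These extend continuously to $[0,\infty]$, with $H(0)=2$, $H^\circ(0)=1$ and $H(\infty)=H^\circ(\infty)=0$.

**Theorem 2.** *Let Conditions 1 and 2 hold, and let $p$ and $d\ge p$ depend on $n$.*

*(i) If $p\le n^{1/4}$, then $R_n(p,d)\to0$ if and only if $d=o(p\log n+\log^2n)$. The same is true of $R_n^\circ(p,d)$.*

*(ii) If $\log p=o(\log n)$ and $\xi_n^2/d\to\tau\in[0,\infty]$, then*
$$R_n(p,d)\to H(\tau),\qquad R_n^\circ(p,d)\to H^\circ(\tau).$$
*Moreover, $H^\circ(\tau)<H(\tau)$ for every finite $\tau$.*

**Remark.** The series $H^\circ(\tau)$ is the classical expression for $\Pr\{\sup_{t\le1}|B_t|<\pi/\sqrt{8\tau}\}$, where $B$ is standard Brownian motion (Feller, 1971, Chapter X). Arguing along subsequences, we obtain for fixed $p$
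$$\sup_{d\ge p}\ \Big|R_n^\circ(p,d)-\Pr\Big\{\sup_{0\le t\le1}|B_t|<\frac{\pi^2\sqrt{d/8}}{\log n}\Big\}\Big|\ \longrightarrow\ 0 .$$
With $p$ fixed, the logarithm of the sample size needed for a given small error is thus of order $\sqrt d$.

The last result describes how the risk grows before the threshold is reached.

**Theorem 3.** *Let Conditions 1 and 2 hold and fix $p$. The following statements hold for both $R_n$ and $R_n^\circ$.*

*(i) If $d$ is fixed then, with constants that may also depend on $p$ and $d$,*
$$R_n(p,d)\asymp\begin{cases}n^{-1/2},& d\le p-2,\\ (\log\log n/n)^{1/2},& d=p-1,\\ \{(\log n)^{d-p+1}/n\}^{1/2},& d\ge p.\end{cases}$$

*(ii) If $d\ge p$ and $d/\log n\to\beta\in[0,\infty)$, then $R_n(p,d)=n^{-\gamma(\beta)+o(1)}$, where $\gamma(0)=1/2$ and*
$$\gamma(\beta)=\frac1\pi\arctan\frac2{\pi\beta}-\frac\beta4\log\Big(1+\frac4{\pi^2\beta^2}\Big).$$

*(iii) If $d/(\log n\log\log n)\to\infty$ and $d=o(\log^2n)$, then*
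$$R_n(p,d)=\{1+o(1)\}\,\frac4\pi\,\frac{|\Gamma(d/2+i\pi^{-1}\log n)|}{\Gamma(d/2)} .$$

### 4.1 Selection of the tuning parameter

No tail index has to be estimated. Put $\epsilon_n=\log(p\log n)/\log n$. The proofs show that the following choices achieve the stated results.

- In Theorem 2(i), take $\xi=\xi_n/8$.
- In Theorems 2(ii), 3(ii) and 3(iii), take $\xi=(1-4\epsilon_n)\xi_n$.
- In Theorem 3(i), take $\xi=\log n$.

These are asymptotic prescriptions, and we have not assessed them numerically.

If a finite mixture is wanted, as in Battey and Linton (2013), one may project $\hat f^\circ$ in $L_1$ on the finite normal scale mixtures, to any prescribed tolerance. These mixtures are dense in the model, so the triangle inequality shows that projection at most doubles the error, apart from that tolerance. The threshold and all the rates are therefore attainable by finite mixtures. We do not know whether they can attain the constant $H(\tau)$.

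### 4.2 Discussion of results

None of the rates or limits depends on $\alpha$ or $A$. The lower bounds use $\Omega=I$, so knowledge of $\Omega$ would not improve them. At $d=p$, Theorem 3(i) gives the exact order $(\log n/n)^{1/2}$. The bound of Han et al. (2026) implies a larger logarithmic factor in $L_1$, although it concerns a stronger loss and allows an unknown centre. We need the centre to be known, and our lower bounds do not cover mixing laws confined to a fixed compact subset of $(0,\infty)$.

The closest problems we know of recover a location mixture at a lower noise level than that observed. Kim and Sen (2026) find optimal polynomial exponents for Gaussian noise, and Do and Dao (2026) find sharp rates of recovery from finitely many moments. These are analogous to Theorem 3(ii). Butucea and Tsybakov (2008) obtain exact deconvolution constants, for pointwise and quadratic loss over smoothness classes, in a regime where bias dominates. Bias also dominates in Theorems 2(ii) and 3(iii), but here the class consists of probability measures with no smoothness, and the constant comes from an $L_1$ extremal problem. The gain of a factor $\log n$ has parallels in species prediction (Orlitsky et al., 2016) and in binomial mixtures (Vinayak et al., 2019).

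Lemma 2 below belongs to classical approximation theory, and we do not claim its method. Best $L_1$ approximation through sign changes goes back to Krein (1938). Variation diminishing kernels on the circle are treated by Mairhuber et al. (1959), nonsymmetric approximation by Babenko (1982), and passage from the circle to the line by Vinogradov (2017). Carneiro et al. (2013) solve the unconstrained problem for the Gaussian, whose value is $H^\circ$. We prove the constrained version that we need. The proof of Theorem 3(i) adapts the method of Assouad (1983), with perturbations of a conjugate prior as in Polyanskiy and Wu (2021).

## 5 Proofs

We begin with properties of the gamma function. Here $p$ and $d$ may be any real numbers not less than one.

**Lemma 1.** *For $\xi>0$ the following hold.*

*(i) $m_d(\xi)$ decreases in $\xi$ and increases in $d$. The ratio $m_d/m_p$ is nondecreasing in $\xi$ if $d\ge p$. For $\nu\in\mathbb N$, $m_{d+2\nu}(\xi)\le(1+2\xi)^\nu m_d(\xi)$.*

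*(ii) $\Lambda_d$ is convex, $\Lambda_d'\le\pi/2$, and $\Lambda_d(\xi)/\xi^2$ is decreasing. With universal constants, $\Lambda_d(\xi)\asymp\xi^2/(d+\xi)$ and*
$$\Lambda_d(\xi)=\xi\arctan\frac{2\xi}d-\frac d4\log\Big(1+\frac{4\xi^2}{d^2}\Big)+O\{\log(2+\xi)\}.$$

*(iii) $|\varphi_d'(\xi)/\varphi_d(\xi)-i\log(1+2i\xi/d)|\le2$.*

*(iv) With $m=m_d(\xi)$, we have $m\le\Psi_d^\circ(\xi)\le\Psi_d(\xi)\le3m$. Both $\Psi_d$ and $\Psi_d^\circ$ equal $4m/\pi+O(m^2)$. If $m\le1/2$, then $\sup|\kappa-1|\le4m$.*

*Proof.* Put $a=d/2$. The product formula for $\Gamma$ gives
$$\Lambda_d(\xi)=\frac12\sum_{j\ge0}\log\Big\{1+\frac{\xi^2}{(a+j)^2}\Big\},\qquad \Lambda_d'(\xi)=\sum_{j\ge0}\frac{\xi}{(a+j)^2+\xi^2}.$$
These yield (i) and the monotonicity of $\Lambda_d(\xi)/\xi^2$. Since $m_1(\xi)^2=1/\cosh\pi\xi$, we have $\Lambda_d'\le\Lambda_1'\le\pi/2$.

Next, $\Lambda_d''(\xi)=\operatorname{Re}\sum_j(a+j+i\xi)^{-2}$ is harmonic in $a+i\xi$. It vanishes at infinity in the half-plane $a\ge1/2$ and is positive on the boundary, so it is nonnegative. Comparison of the sum for $\Lambda_d'$ with an integral gives
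$$\arctan(\xi/a)\le\Lambda_d'(\xi)\le\arctan(\xi/a)+\frac{\xi}{a^2+\xi^2}\le3\arctan(\xi/a).$$
Integration completes (ii). Part (iii) follows from Binet's formula, which gives $|\Gamma'(z)/\Gamma(z)-\log z|\le1/\operatorname{Re}z$.

The Fourier coefficients of $\kappa$ have moduli $m_d(j\xi)$, and convexity gives $m_d(j\xi)\le m^j$ for $j\ge1$. The first coefficient shows that $\Psi^\circ_d\ge m$. Parseval's identity gives $\Psi_d^2\le2m^2/(1-m^2)$, which together with $\Psi_d\le2$ implies $\Psi_d\le3m$. If $m\le1/2$, summing the Fourier series gives $|\kappa-1|\le4m$. It also gives $\kappa(u)=1+2m\cos(2\pi u-\phi)+O(m^2)$ for some phase $\phi$, and the expansion in (iv) follows. □

Part (ii) gives the order of $\xi_n$ stated in section 4. For fixed $d$, Stirling's formula gives
$$m_d(\xi)\asymp(1+\xi)^{(d-1)/2}e^{-\pi\xi/2},\tag{5.1}$$
and hence the expansion of $\xi_n$ for fixed $p$.

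**Proof of Theorem 1.** Write $\ell=2\pi/\xi$, so that $L=M\ell$. Let $\Psi$ denote $\Psi_d(\xi)$ when estimators must be densities, and $\Psi_d^\circ(\xi)$ otherwise. The upper bound rests on the following lemma.

**Lemma 2.** *The filter (3.1) satisfies $\int K=c$, its Fourier transform vanishes outside $[-\xi,\xi]$, and*
$$\|K-k_d\|_1\le\int_0^1|\kappa(u)-c|\,du+C\xi^2/M^2 .$$

*Proof.* The Fourier coefficients of $k^L$ are nonzero and decay exponentially. Hence $v=k^L-P$ is real analytic and has finitely many zeros per period. With $s=\operatorname{sgn}v$, optimality of $P$ gives
$$\int_0^Ls(t)\,e^{2\pi ijt/L}\,dt=0,\qquad 1\le j\le M-1.\tag{5.2}$$

*Step 1: $v$ has at most $2M$ sign changes per period.* Sign changes are counted cyclically. Their number cannot increase on passing to a pointwise limit.

Convolution with the law of $-E/b$, where $E$ is standard exponential and $b>0$, does not increase this number. Indeed, if $g$ is bounded and periodic and $\bar g(t)=\mathbb Eg(t+E/b)$, then
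$$e^{-bt}\bar g(t)-e^{-bt'}\bar g(t')=\int_t^{t'}be^{-bx}g(x)\,dx .$$
So if $\bar g(t)$ and $\bar g(t')$ have opposite signs, $g$ takes the sign of $\bar g(t)$ somewhere in $(t,t')$.

Put $a=d/2$. A gamma variable of shape $a$ is the product of a gamma variable of shape $a+r$ and independent $\mathrm{Beta}(a+j,1)$ variables, $0\le j<r$. Thus $S_d$ is the limit in law of $\log(1+r/a)-\sum_{j<r}E_j/(a+j)$. It follows that convolution with $k_d$ does not increase the number of sign changes of a bounded, piecewise continuous periodic function.

Write $P=k_d*P_0$, with $P_0$ a real trigonometric polynomial of degree at most $M-1$. Let $g_\varepsilon$ be $L$-periodic, equal to $1/\varepsilon$ on $[0,\varepsilon]$ and to zero on the rest of the period. For small $\varepsilon$, the function $g_\varepsilon-P_0$ is positive on $[0,\varepsilon]$ and so has at most $(2M-2)+2$ sign changes. Since $k_d*(g_\varepsilon-P_0)\to v$ pointwise, the claim follows.

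*Step 2: $s$ has period $\ell$ almost everywhere.* This is clear if $s$ is constant. Otherwise, map the period to the unit circle by $t\mapsto e^{2\pi it/L}$. Let $z_1,\dots,z_r$ be the upward jumps of $s$ and $z_1',\dots,z_r'$ the downward jumps. These points are distinct, and $1\le r\le M$.

Integration by parts in (5.2) gives $\sum_kz_k^j=\sum_k(z_k')^j$ for $1\le j\le M-1$. By Newton's identities, the elementary symmetric functions $\sigma_j$ and $\sigma_j'$ of the two sets agree for $j\le\min(r,M-1)$. The sets differ, so $r=M$ and $\sigma_M\ne\sigma_M'$.

For points on the unit circle, $\sigma_{M-j}=\sigma_M\overline{\sigma_j}$, and likewise for $\sigma'$. Hence $\sigma_j=\sigma_j'=0$ for $1\le j\le M-1$. Both sets are therefore regular $M$-gons, which proves the claim.

*Step 3: the error.* We have $\sum_{j<M}P(t+j\ell)=c/\ell$ and $\sum_{j<M}k^L(t+j\ell)=\kappa(t/\ell)/\ell$. By Step 2,
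$$\int_0^L|v|=\int_0^\ell s(t)\sum_{j=0}^{M-1}v(t+j\ell)\,dt\le\int_0^1|\kappa-c| .$$
The transform of $w_L$ vanishes outside $[-2\pi/L,2\pi/L]$, and $\sum_jw_L(t+jL)=1$. This gives the support of $\mathcal FK$, the identity $\int K=c$, and $\|K-k^Lw_L\|_1=\int_0^L|v|$.

Finally, $k^Lw_L$ is a probability density that dominates $k_dw_L$. Therefore
$$\|k^Lw_L-k_d\|_1\le2\int k_d(1-w_L)\le\frac{2\pi^2}{3L^2}\,\mathbb ES_d^2\le\frac{C\xi^2}{M^2},$$
because $\mathbb ES_d^2$ is bounded uniformly in $d$. □

By the choice of $M$ and Lemma 1(iv),
$$\Delta:=\|K-k_d\|_1\le\Psi(1+C/n)\le Cm_d(\xi).\tag{5.3}$$

It suffices to bound $\|\tilde h-h_d\|_1$. Indeed, when $c=1$ the density $\hat h=\tilde h_+/\int\tilde h_+$ is at most $\tilde h_+$, so that
$$\|\hat h-h_d\|_1=2\int(\hat h-h_d)_+\le2\int(\tilde h-h_d)_+=\|\tilde h-h_d\|_1$$
(compare Devroye and Györfi, 1985). Let $\mathbb E'$ denote expectation given the first $n_1$ observations, and decompose
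$$\|\tilde h-h_d\|_1\le\|\mathbb E'\tilde h-h_d\|_1+\|\tilde h-\mathbb E'\tilde h\|_1=I_1+I_2 .$$

**Control over $I_1$.** Signs are unaffected by $Q$, so the normal orthant formula gives $\mathbb E\operatorname{sgn}(Y_{ik}Y_{il})=(2/\pi)\arcsin\Omega_{kl}$. Hence $\mathbb E\|\widetilde\Omega-\Omega\|_F^2\le Cp^2/n$. The matrix $\widehat\Omega$ is the Frobenius projection of $\widetilde\Omega$ on a convex set containing $\Omega$. Thus $\delta=\|\widehat\Omega-\Omega\|_F/\lambda$ satisfies $\mathbb E\delta\le Cp/\sqrt n$. Also $\widehat\Omega\preceq(1+\delta)\Omega$ and $\Omega\preceq(1+\delta)\widehat\Omega$.

The length of $N_p$ is independent of its direction $U$. Conditionally on $\widehat\Omega$, each $T_i$ is therefore distributed as a sum of independent terms,
$$-\log Q+S_p+D,\qquad D=\log\big(U^T\Omega^{1/2}\widehat\Omega^{-1}\Omega^{1/2}U\big),\qquad |D|\le\delta .$$
If $\rho$ is the conditional law of $D$, taking Fourier transforms in (3.2) gives $\mathbb E'\tilde h=K*\mu*\rho$. Inserting either $K*\mu$ or $k_d*\mu*\rho$ in the triangle inequality gives
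$$I_1\le\Delta+\delta\min(\|K'\|_1,\|k_d'\|_1).$$
Bernstein's inequality for bandlimited functions (Boas, 1954, Chapter 11) gives $\|K'\|_1\le\xi\|K\|_1\le C\xi$.

**Control over $I_2$.** Write $\|g\|_*^2=\int(|g|^2+|g'|^2)$. For a real function $F$ with $\|\mathcal FF\|_*<\infty$, the Cauchy–Schwarz inequality with weight $1+t^2$ gives
$$\begin{aligned}\mathbb E'\Big\|\frac1{n_2}\sum_{i>n_1}\{F(\cdot-T_i)-\mathbb E'F(\cdot-T_i)\}\Big\|_1&\le n_2^{-1/2}\int\{\mathbb E'F(t-T_n)^2\}^{1/2}dt\\&\le\Big[\frac\pi{n_2}\,\mathbb E'\!\int\{1+(t+T_n)^2\}F(t)^2dt\Big]^{1/2}\\&\le C(1+\delta)\,n^{-1/2}\|\mathcal FF\|_* .\end{aligned}$$
The last line uses Plancherel's identity and $\mathbb E'T_n^2\le C(1+\delta)^2$, which follows from Condition 2.

With $V=\tilde\mu-\mathbb E'\tilde\mu$, we have $I_2\le\|k_d*V\|_1+\Delta\|V\|_1$. Apply the preceding bound to $F=k_d*W$ and to $F=W$, and note that $\mathbb E(1+\delta)\le Cp$. For all $p$ and $d$, we obtain
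$$\mathbb E(I_1+I_2)\le\Delta+\frac{Cp}{\sqrt n}\Big\{\min(\xi,\|k_d'\|_1)+\Big\|\frac{\zeta\varphi_d}{\varphi_p}\Big\|_*+m_d(\xi)\Big\|\frac{\zeta}{\varphi_p}\Big\|_*\Big\}.\tag{5.4}$$

Suppose $d\ge p$. By Lemma 1(i) and (ii), on the support of $\zeta$ we have $1/m_p\le C/m_p(\xi)$ and $m_d/m_p\le Cm_d(\xi)/m_p(\xi)$. By Lemma 1(iii), the logarithmic derivatives of $\varphi_d$ and $\varphi_p$ are at most $C\log(2+\xi)$ there. The braces in (5.4) are thus at most $C\xi m_d(\xi)/m_p(\xi)$. Since $m_d(\xi)\le\Psi$, the upper bound in (4.1) follows from (5.3).

**The lower bound.** Take $\Omega=I$. Let $G_*$ be the gamma law with shape and rate $\nu$, under which $Y$ has a Student $t$ distribution. Choose the integer $\nu\ge\alpha+1$ so large that Condition 2 holds with strict inequality. This is possible because the expectation there tends to $2$ as $\nu\to\infty$.

For $\theta\in[0,1)$, let $G_\theta$ confine $\log Q$ to the lattice $\ell(\theta+\mathbb Z)$, with masses proportional to the density of $\log Q$ under $G_*$. Put
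$$\Theta_b(x)=\frac{\ell}{\Gamma(b)}\sum_{j\in\mathbb Z}\exp\{b(x+j\ell)-e^{x+j\ell}\}.$$
Substitution shows that, for $b>-\nu$ and $r\ge0$,
$$\int q^be^{-rq}\,G_\theta(dq)=\frac{\Theta_{\nu+b}\{\ell\theta+\log(\nu+r)\}}{\Theta_\nu(\ell\theta+\log\nu)}\int q^be^{-rq}\,G_*(dq).\tag{5.5}$$
The function $\Theta_b$ is $\kappa_{2b,\xi}$ after an affine change of argument. Hence $|\Theta_b-1|\le4m_{2b}(\xi)$ whenever $b\ge1/2$ and $m_{2b}(\xi)\le1/2$.

Take $b=\pm\alpha$ and $r=0$ in (5.5). There is then a constant $\xi_0$ such that, for $\xi\ge\xi_0$, every $G_\theta$ satisfies Condition 2 and $\Theta_\nu\ge1/2$. For $1\le\xi<\xi_0$ the lower bound is vacuous once $C$ is large, since $m_p(\xi)\ge m_1(\xi_0)$. We therefore assume $\xi\ge\xi_0$.

Next take $b=p/2$ and $r=|y|^2/2$, and write $m=m_{p+2\nu}(\xi)$. If $m\le1/2$, then
$$\sup_y\Big|\frac{f_{p,G_\theta}(y)}{f_{p,G_*}(y)}-1\Big|\le16m .$$
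Let $\mathbb P_\theta$ and $\mathbb P_*$ be the laws of the whole sample. Bounding relative entropy by the $\chi^2$ divergence and applying Pinsker's inequality gives
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_*)\le12\sqrt n\,m\le C\xi^\nu\sqrt n\,m_p(\xi).\tag{5.6}$$
The first inequality is trivial if $m>1/2$, and the second is Lemma 1(i).

Map $y\in\mathbb R^d$ to the fractional part of $\ell^{-1}\log(|y|^2/d)$. This sends $f_{d,G_\theta}$ to $\kappa(\cdot+\theta)$, and sends any estimate $f$ to a function $\bar f\in L_1[0,1]$. It does not increase $L_1$ distances, so
$$\|f-f_{d,G_\theta}\|_1\ge\mathcal L(\theta):=\int_0^1|\bar f(u)-\kappa(u+\theta)|\,du .$$
Moreover,
$$\int_0^1\mathcal L(\theta)\,d\theta=\int_0^1\!\!\int_0^1|\bar f(u)-\kappa(x)|\,dx\,du\ge\Psi .$$
For unrestricted estimates this follows from the definition of $\Psi_d^\circ$. For densities it follows from Jensen's inequality in $u$, since $\int\bar f=1$.

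Any two translates of $\kappa$ are within $L_1$ distance $2\Psi$. So if $\mathcal L$ exceeds $3\Psi$ somewhere, it exceeds $\Psi$ everywhere. In either case $\int_0^1\min(\mathcal L,3\Psi)\,d\theta\ge\Psi$. Changing the sample law from $\mathbb P_\theta$ to $\mathbb P_*$ in this bounded loss gives
$$\sup_\theta\mathbb E_\theta\mathcal L(\theta)\ge\Psi-3\Psi\sup_\theta\mathrm{TV}(\mathbb P_\theta,\mathbb P_*).$$
Together with (5.6), this completes the proof. □

**Proof of Theorem 2.** Convexity of $\Lambda_p$ and $\Lambda_p(0)=0$ give
$$\sqrt n\,m_p(t\xi_n)\ge n^{(1-t)/2}\quad(0<t\le1),\qquad \sqrt n\,m_p(t\xi_n)\le n^{(1-t)/2}\quad(t\ge1).\tag{5.7}$$

For (i), take $\xi^-=\xi_n/8$ and $\xi^+=(\nu+2)\xi_n$. Since $\xi_n\le Cn^{1/8}\log n$, (5.7) shows that the upper remainder in (4.1) vanishes at $\xi^-$ and the lower one at $\xi^+$. Therefore
$$\{1-o(1)\}\Psi_d(\xi^+)\le R_n(p,d)\le\{1+o(1)\}\Psi_d(\xi^-),\tag{5.8}$$
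and similarly for $R_n^\circ$ and $\Psi_d^\circ$. By Lemma 1, $\Psi_d$ and $\Psi_d^\circ$ are of order $e^{-\Lambda_d}$, and $\Lambda_d(\xi^\pm)\asymp\xi_n^2/(d+\xi_n)$. This last quantity diverges if and only if $d=o(\xi_n^2)$.

For (ii), take instead
$$\xi^-=(1-4\epsilon_n)\xi_n,\qquad\xi^+=\{1+(2\nu+2)\epsilon_n\}\xi_n .\tag{5.9}$$
Here $\epsilon_n\to0$, $n^{\epsilon_n}=p\log n$ and $\xi_n\le C\sqrt p\log n$. So (5.7) again gives (5.8), now with $\xi^\pm/\xi_n\to1$. The case $\tau=\infty$ follows from (i).

If $\tau<\infty$, then $d\to\infty$. By Stirling's formula and Scheffé's lemma, $\sqrt{d/2}\,S_d$ converges in total variation to a standard normal variable.

For $\tau>0$, it follows that $\kappa_{d,\xi^\pm}$ converges in $L_1[0,1]$ to the wrapped normal density of variance $\tau/2\pi^2$, which is $\vartheta_\tau$. Thus $\Psi_d(\xi^\pm)\to H(\tau)$ and $\Psi_d^\circ(\xi^\pm)\to\min_c\int_0^1|\vartheta_\tau-c|$. By Jacobi's triple product, $\vartheta_\tau$ is even and strictly decreasing on $[0,1/2]$. The unique minimiser is therefore $c=\vartheta_\tau(1/4)$, and the minimum is
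$$\int_0^1\vartheta_\tau(u)\operatorname{sgn}(\cos2\pi u)\,du=H^\circ(\tau).$$
Since $\vartheta_\tau(1/4)=\vartheta_{4\tau}(1/2)<1$, we have $H^\circ(\tau)<H(\tau)$.

For $\tau=0$, the densities $\kappa_{d,\xi^\pm}$ concentrate at the integers, so $\Psi_d(\xi^\pm)\to2$. Testing against $\operatorname{sgn}(\cos2\pi u)$ gives $\liminf\Psi_d^\circ(\xi^\pm)\ge1$, while the choice $c=0$ gives $\Psi_d^\circ\le1$. □

**Proof of Theorem 3.** We first prove (ii) and (iii), using (5.8) and (5.9). Put $\bar\xi=\pi^{-1}\log n$, so that $\xi^\pm=\{1+O(\epsilon_n)\}\bar\xi$. Since $\Lambda_d$ is increasing and $\Lambda_d(\xi)/\xi^2$ is decreasing,
$$\Lambda_d(\xi^\pm)=\{1+O(\epsilon_n)\}\Lambda_d(\bar\xi).$$
Under (ii), Lemma 1(ii) gives $\Lambda_d(\bar\xi)/\log n\to\gamma(\beta)$. Under (iii), it gives $\Lambda_d(\bar\xi)\to\infty$ and $\epsilon_n\Lambda_d(\bar\xi)\to0$. Both conclusions now follow from Lemma 1(iv).

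For (i), constants may depend on $p$ and $d$. The three stated rates are all of order
$$r_n=\Big(\frac1n\sum_{1\le j\le\log n}j^{d-p}\Big)^{1/2}.$$

**The upper bound.** Use (5.4) with $\xi=\log n$. By (5.1) and (5.3), $\Delta=o(n^{-1})$, and $\|k_d'\|_1$ is a finite constant. By Lemma 1(iii), the logarithmic derivative of $\varphi_d/\varphi_p$ is bounded. Hence (5.1) gives
$$\Big\|\frac{\zeta\varphi_d}{\varphi_p}\Big\|_*^2\le C\int_0^{\xi+1}(1+\eta)^{d-p}d\eta,\qquad m_d(\xi)\Big\|\frac\zeta{\varphi_p}\Big\|_*\le C\xi^{(d-p)/2}\log(2+\xi).$$
Every term in (5.4) is therefore $O(r_n)$.

**The lower bound.** Keep $G_*$ as above and $\Omega=I$. Put
$$J=\Big\lfloor\frac{\log n}{2\pi}\Big\rfloor,\qquad b_j=\frac1{8\sqrt n\,m_{p+2\nu}(j)},\qquad c_j=\int\cos\{j\log(\nu q)\}\,G_*(dq).$$
Then $|c_j|\le m_{2\nu}(j)$. For $\omega\in\{-1,1\}^J$, define
$$\frac{dG_\omega}{dG_*}(q)=1+\sum_{j=1}^J\omega_jb_j\big[\cos\{j\log(\nu q)\}-c_j\big].$$
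Lemma 1(ii) gives $\sum_jb_j\le Cn^{-1/4}$. For large $n$, each $G_\omega$ is thus a probability law that satisfies Condition 2 and dominates $G_*/2$.

Under $G_*$, the law of $Q$ given a $k$-dimensional observation $y$ is gamma, with shape $\nu+k/2$ and rate $\nu+|y|^2/2$. Writing $z=\log(1+|y|^2/2\nu)$, we obtain, for suitable phases $\phi_{jk}$,
$$\frac{f_{k,G_\omega}(y)}{f_{k,G_*}(y)}=1+\sum_{j=1}^J\omega_jb_j\{m_{k+2\nu}(j)\cos(jz-\phi_{jk})-c_j\}.\tag{5.10}$$
For $k=p$, reversing one sign changes (5.10) by at most $1/(2\sqrt n)$. The corresponding $\chi^2$ divergence is at most $1/(2n)$, so the two sample laws are within total variation distance $1/2$.

Draw $\omega$ uniformly, then the sample, and then an independent draw $\omega'$ from the posterior distribution. Both $\omega$ and $\omega'$ are uniform, and they have the same joint law with the sample. The triangle inequality gives
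$$2R_n^\circ(p,d)\ge\mathbb E\|f_{d,G_\omega}-f_{d,G_{\omega'}}\|_1 .\tag{5.11}$$
Since $\omega_j'$ is a randomised test of $\omega_j$, the total variation bound gives $\Pr(\omega_j'\ne\omega_j)\ge1/4$.

Put $a_j=b_jm_{d+2\nu}(j)$ and $s^2=\sum_ja_j^2$. By (5.1), $a_j\asymp n^{-1/2}j^{(d-p)/2}$, so $s\asymp r_n$. Let
$$F(z)=\sum_{j=1}^J(\omega_j-\omega_j')\,a_j\cos(jz-\phi_{jd}).$$
Under $f_{d,G_*}$, the variable $z$ has a density bounded away from zero on $\mathcal I=[1,1+2\pi]$. Since $\int_{\mathcal I}F=0$, we have $\int_{\mathcal I}|F-b|\ge\frac12\int_{\mathcal I}|F|$ for every constant $b$. By (5.10), the right side of (5.11) is therefore at least a constant multiple of $\mathbb E\int_{\mathcal I}|F|$.

Orthogonality gives $\mathbb E\int_{\mathcal I}F^2\ge\pi s^2$. The fourth moment bound for Rademacher sums, applied separately to $\omega$ and $\omega'$, gives $\mathbb E\int_{\mathcal I}F^4\le96\pi s^4$. By Hölder's inequality,
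$$\mathbb E\int_{\mathcal I}|F|\ \ge\ \frac{\big(\mathbb E\int_{\mathcal I}F^2\big)^{3/2}}{\big(\mathbb E\int_{\mathcal I}F^4\big)^{1/2}}\ \ge\ \frac{\pi s}{\sqrt{96}} .$$
Hence $R_n\ge R_n^\circ\ge r_n/C$, as required. □
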